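\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{\bf Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\LL}{\mathcal L}
\newcommand{\p}{\mathsf p}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Talagrand's inequality for contractive infinite memory processes:
the critical exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study infinite memory processes with values in a bounded
metric space, whose transitions contract in mean with coefficients $a_i$ such
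that $\sum_i a_i<1$. Using a multiscale coupling, we prove that Marton's weak
transport inequalities, and hence Talagrand's convex distance inequality, hold
with a constant free of the sample size $n$ as soon as
$\sum_i a_i\sqrt i\,\ln^{2+\epsilon}(1+i)<\infty$ for some $\epsilon>0$. No
mixing or minorization is assumed. Conversely, for every nonincreasing sequence
with $\sum_i a_i\sqrt i=\infty$, we construct a process of the class for which
no such constant exists. Thus, for $a_i=Ai^{-\beta}$, the dimension-free
inequality holds over the whole class if and only if $\beta>3/2$. For
$1<\beta<3/2$ and a deterministic initial past, the best variance factor over
the class has the exact order $n^{3/2-\beta}$. An application to quadratic forms
and spectral estimation is also given.
\end{abstract}

\section{Introduction}

Much of nonasymptotic statistics rests on two concentration inequalities for
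bounded independent variables. The first one, due to McDiarmid, charges each
observation with its largest possible effect. The second one, the convex
distance inequality of Talagrand \cite{T95}, allows these effects to depend on
the sample, and is much stronger. For a convex function of $n$ observations
which is $1$-Lipschitz for the Euclidean norm, the first bounds the fluctuations
by $O(\sqrt n)$ and the second by $O(1)$.

In this paper, we consider the infinite memory models of Doukhan and
Wintenberger \cite{DW08}, that is $X_k=F_k(X_{k-1},X_{k-2},\ldots;\varepsilon_k)$
with independent innovations and
\begin{equation}\label{irf}
\E\, d\big(F_k((x_{k-i})_{i\ge1};\varepsilon_k),
F_k((y_{k-i})_{i\ge1};\varepsilon_k)\big)
\le\sum_{i\ge1}a_i\,d(x_{k-i},y_{k-i}),\qquad \sum_{i\ge1}a_i<1 .
\end{equation}
Doukhan and Fan \cite{DF24} showed that martingale inequalities, McDiarmid's
among them, carry over to these models whatever the decay of the $a_i$. It is
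natural to ask whether Talagrand's inequality carries over as well.

The answer depends on the length of the memory. Suppose that the state space is
bounded, the initial past is deterministic and $a_i=Ai^{-\beta}$. We prove that
the best variance factor in Talagrand's inequality, over all processes
satisfying \eqref{irf}, is bounded in $n$ if $\beta>3/2$, tends to infinity if
$\beta=3/2$, and has order $n^{3/2-\beta}$ if $1<\beta<3/2$. For Markov models
of order $p\le n/2$, with $\sum_i a_i$ fixed, the worst case has order $\sqrt p$.

The exponent can be understood as follows. Changing one of the last $L$
observations moves their normalized sum by about $L^{-1/2}$. So \eqref{irf}
allows the process to emit, with probability about $\sqrt L\,a_L$, a rare symbol
carrying a noisy copy of this sum. A window of length $L$ contains about
$L^{3/2}a_L$ such symbols, and they are strongly correlated with each other.
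Talagrand's inequality fails when this number is large. The main work is to show
that no process of the class does essentially worse.

Concerning earlier work, inequalities of McDiarmid type under contraction are
proved in \cite{DGW04,DF15,CGT23,DF24} and recently in \cite{AD26}.
Inequalities of Talagrand type were obtained by Marton \cite{M96} for Markov
chains contracting in total variation, by Samson \cite{S00} for $\phi$-mixing
sequences with $\sum_k\sqrt{\phi_k}<\infty$ (see also \cite{M03}), and by Paulin
\cite{P14} under the two-sided Dobrushin condition. None of these assumptions
follows from \eqref{irf}. The closest work is that of Wintenberger \cite{W15},
who extended the method of Marton and Samson to non-mixing processes admitting
couplings controlled in mean square. If only \eqref{irf} is known, this method
loses a square root. It needs $\beta>2$ for a bounded factor, and gives
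$n^{2-\beta}$ and $p$ in place of $n^{3/2-\beta}$ and $\sqrt p$.

We use Marton's transport cost and Samson's one-step couplings. The new
ingredient is Lemma \ref{short}. It turns a coupling that makes many short moves
into one that makes few long moves, at almost no cost in any coordinate. Its
starting point is the classical decomposition of a flow into paths \cite{FF62}.
We apply it on every dyadic block of time, with losses forming a convergent
product, as in the dyadic variance estimates of Ibragimov \cite{I75}.

Section \ref{S2} describes the model. Section \ref{S3} states the transport
inequalities, and Section \ref{S4} the deviation inequalities which follow from
them. Optimality is proved in Section \ref{S5}, and Section \ref{S6} contains an
application. The proofs for Sections \ref{S3} and \ref{S4} are in the Appendix.

\section{Contractive processes with infinite memory}\label{S2}

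\subsection{The model}

Let $\X$ be a standard Borel space and let $d:\X^2\to[0,1]$ be a measurable
metric. Any bounded metric can be rescaled to this case. Write
$x_{<k}=(x_i)_{i<k}$. We consider a process $(X_k)_{k\in\mathbb Z}$ such that
\begin{equation}\label{model}
\PP(X_k\in\cdot\mid X_{<k})=\p_k(X_{<k},\cdot),\qquad k\ge1,
\end{equation}
for some Markov kernels $\p_k$. We assume that there are Markov kernels
$\widehat\p_k(x_{<k},y_{<k},\cdot)$, giving laws on $\X^2$ with marginals
$\p_k(x_{<k},\cdot)$ and $\p_k(y_{<k},\cdot)$, such that for all pasts
\begin{equation}\label{C}
\int d(x_k,y_k)\,\widehat\p_k(x_{<k},y_{<k},dx_k\,dy_k)
\le\sum_{i\ge1}a_i\,d(x_{k-i},y_{k-i}),
\qquad \rho:=\sum_{i\ge1}a_i<1,
\end{equation}
where $a_i\ge0$. Set $\kappa=1/(1-\rho)$ and
\[
b_0=1,\qquad b_l=\sum_{i=1}^l a_i b_{l-i}\quad(l\ge1),\qquad
\bar b(L)=\sum_{l>L}b_l .
\]
Then $b=\sum_{r\ge0}a^{*r}$ and $\sum_l b_l=\kappa$. The weights $a_k(k)$ of
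\cite{DF24} are the partial sums $b_0+\cdots+b_k$.

\begin{rem}
Condition \eqref{C} covers the usual forms of contraction.
\begin{enumerate}
\item \emph{Iterated random functions.} Under \eqref{irf}, one obtains
$\widehat\p_k$ by using the same innovation for both pasts.
\item \emph{Wasserstein contraction.} If $(\X,d)$ is Polish, optimal couplings
can be chosen measurably \cite[Corollary 5.22]{V09}. Then \eqref{C} is a bound
on the distance $W_1$ between transition laws, as assumed in \cite{AD26}.
\item \emph{Countable alphabets.} For $d(x,y)=\1_{x\ne y}$ and a kernel which
is continuous in the past, \eqref{C} is the condition of \cite{CGT23} that the
oscillations sum to less than one.
\end{enumerate}
\end{rem}

\subsection{Examples}\label{Sex}

The first two models are bounded versions of examples in \cite{DF24}. Each
leaves a bounded interval invariant, on which we take the rescaled usual
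distance.
\begin{enumerate}
\item \emph{Mean field models.} Let $X_k=r(\sum_i c_iX_{k-i})+\varepsilon_k$,
with i.i.d.\ bounded innovations. Then \eqref{C} holds with
$a_i=\mathrm{Lip}(r)|c_i|$, provided that these numbers sum to less than one.
Such processes need not be strongly mixing \cite{A84}.
\item \emph{Random delays.} Let $X_k=c_{J_k}X_{k-J_k}+\xi_k$, where the pairs
$(J_k,\xi_k)$ are i.i.d., $\xi_k$ is bounded and $\sup_i|c_i|<1$. Then
$a_i=|c_i|\,\PP(J_1=i)$.
\item \emph{Count series.} Given the past, let $X_k$ be Poisson with mean
$\lambda(X_{<k})$, where
$|\lambda(x_{<k})-\lambda(y_{<k})|\le\sum_i a_i\1_{x_{k-i}\ne y_{k-i}}$ and
$\sum_i a_i<1$. Then \eqref{C} holds for the discrete metric.
\end{enumerate}

\section{Weak transport inequalities}\label{S3}

Let $\mu_n$ be the law of $X=(X_1,\ldots,X_n)$, and let $H(\nu|\mu_n)$ denote
relative entropy. Following \cite{M96}, for probability measures $P,Q$ on $\X^n$
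define
\[
\T(P,Q)=\inf\Big(\sum_{j=1}^n
\E\Big[\big(\E[d(Y_j,Z_j)\mid Y]\big)^2\Big]\Big)^{1/2},
\]
where the infimum is over all pairs $(Y,Z)$ with $Y\sim P$ and $Z\sim Q$. This
quantity is not symmetric. Set
\begin{equation}\label{sigma}
\gamma_m=2^{m/2}\,\bar b(2^m),\qquad
\sigma_n=6+20\,\kappa^{3/4}
\Big(\sum_{m\ge0:\,2^m\le n}\gamma_m^{1/3}\Big)^{3/2},\qquad
\sigma_\infty=\sup_n\sigma_n .
\end{equation}
Our main result is the following.

\begin{thm}\label{main}
Assume \eqref{model} and \eqref{C}, with $d\le1$. For every $n\ge1$ and every
probability measure $\nu$ on $\X^n$, the inequality
\begin{equation}\label{WT}
\max\big\{\T(\nu,\mu_n),\,\T(\mu_n,\nu)\big\}\le\sigma\sqrt{2H(\nu|\mu_n)}
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item The past $(X_i)_{i\le0}$ is deterministic, and $\sigma=\sigma_n$.
\item Conditions \eqref{model} and \eqref{C} hold for all $k\in\mathbb Z$, as
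they do for a stationary solution, and $\sigma=\sigma_\infty<\infty$.
\end{enumerate}
\end{thm}

The next proposition gives the size of $\sigma_n$ in terms of the $a_i$.

\begin{prop}\label{size}
Let $\sum_i a_i=\rho<1$.
\begin{enumerate}
\item If $\sum_i a_i\sqrt i\,\ln^{2+\epsilon}(1+i)<\infty$ for some
$\epsilon>0$, then $\sigma_\infty<\infty$.
\item If $a_i=O(i^{-\beta})$, then $\sigma_n^2$ is $O(1)$ for $\beta>3/2$,
$O(\ln^3n)$ for $\beta=3/2$, and $O(n^{3/2-\beta})$ for $1<\beta<3/2$.
\item If $a_i=0$ for $i>p$, then $\sigma_\infty^2\le C_\rho\sqrt p$, where
$C_\rho$ depends only on $\rho$.
\item In all cases, $\sigma_n^2=o(\sqrt n)$.
\end{enumerate}
\end{prop}

\begin{rem}
If two trajectories separate at time $k$ and are then coupled by
$\widehat\p$, their distance at time $k+l$ has mean at most $b_l$. Its $L^2$
norm may be of order $\sqrt{b_l}$. A plain composition of one-step couplings, as
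in \cite{S00}, therefore gives \eqref{WT} with $\sigma=\sum_{l<n}\sqrt{b_l}$.
This is the loss mentioned in the Introduction.
\end{rem}

\section{Deviation inequalities for the functional $S_n$}\label{S4}

In this section, we are in one of the two cases of Theorem \ref{main}, and
$\sigma$ is the corresponding constant.

Let $f:\X^n\to\R$ and $V:\X^n\to\R_+$ be bounded and measurable. We write
$f\in\LL(V)$ if, for every $x$, there is $\alpha=\alpha(x)\in\R_+^n$ with
$|\alpha|^2:=\sum_j\alpha_j^2\le V(x)$ and
\begin{equation}\label{LV}
f(x)-f(y)\le\sum_{j=1}^n\alpha_j\,d(x_j,y_j)\qquad\text{for all }y\in\X^n .
\end{equation}
The separately Lipschitz functions of \cite{DF24} correspond to
$\alpha=(1,\ldots,1)$ and $V=n$. Put $S_n=f(X)-\E f(X)$.

\subsection{Talagrand's inequality}

The convex distance from $x$ to a set $A\subset\X^n$ is
\[
d_T(x,A)=\sup_{\alpha\in\R_+^n,\ |\alpha|\le1}\ \inf_{y\in A}\
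\sum_{j=1}^n\alpha_j\,d(x_j,y_j).
\]

\begin{prop}\label{tal}
Let $t>0$, and let $A,A'$ be measurable sets such that $d_T(x,A)\ge t$ for all
$x\in A'$. Then
\begin{equation}\label{CD}
\PP(X\in A)\,\PP(X\in A')\le\exp\Big(-\frac{t^2}{4\sigma^2}\Big).
\end{equation}
\end{prop}

For independent variables and the discrete metric, \eqref{CD} holds with
$\sigma=1$ by \cite{T95}. We call $\sigma^2$ the variance factor.

\subsection{Gaussian type bounds}

\begin{prop}\label{gauss}
Let $f\in\LL(V)$. Then, for any $t>0$,
\[
\PP(S_n\le-t)\le\exp\Big(-\frac{t^2}{2\sigma^2\,\E V(X)}\Big).
\]
If moreover $V\le c_0+c_1f$ for some constants $c_0,c_1\ge0$, then
\[
\PP(S_n\ge t)\le\exp\Big(-\frac{t^2}{2\sigma^2(c_0+c_1\E f(X)+c_1t)}\Big).
\]
\end{prop}

\begin{rem}
Let $\X$ be a Borel subset of diameter at most one of a separable Banach space
$\mathbb B$, with $d(x,y)=\|x-y\|$. Let $f$ be convex on $\mathbb B^n$ and
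$1$-Lipschitz for the norm $(\sum_j\|x_j\|^2)^{1/2}$. Taking a subgradient at
$x$, we see that $f\in\LL(1)$. Hence
\begin{equation}\label{convex}
\PP(\pm S_n\ge t)\le\exp\Big(-\frac{t^2}{2\sigma^2}\Big).
\end{equation}
\end{rem}

\subsection{Bernstein type bounds}

For the discrete metric we obtain Bernstein's inequality for arbitrary bounded
functions. The variance term involves only marginal second moments.

\begin{prop}\label{bern}
Assume that $d(x,y)=\1_{x\ne y}$, and let $t>0$.
\begin{enumerate}
\item Let $\varphi:\X\to[-1,1]$ be measurable, $f(x)=\sum_j\varphi(x_j)$ and
$u=\sum_j\E\varphi^2(X_j)$. Then
\[
\PP\big(\pm S_n>2\sigma\sqrt{2ut}+2\sigma^2t\big)\le e^{-t}.
\]
\item Let $\Phi$ be a finite class of measurable functions from $\X$ to $[0,1]$,
$f(x)=\max_{\varphi\in\Phi}\sum_j(\varphi(x_j)-\E\varphi(X_j))$ and
$u=\E\max_{\varphi\in\Phi}\sum_j\varphi^2(X_j)$. Then
\[
\PP\big(S_n>\sigma\sqrt{2ut}+2\sigma^2t\big)\le e^{-t}.
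\]
\end{enumerate}
\end{prop}

\section{Variance inequalities and optimality}\label{S5}

\subsection{Poincar\'e type bound}

\begin{prop}\label{poinc}
In both cases of Theorem \ref{main}, $\Var f(X)\le\sigma^2\,\E V(X)$ for every
$f\in\LL(V)$.
\end{prop}

\noindent\emph{Proof.}
Let $Y\sim P$ and $Z\sim Q$. Use \eqref{LV} conditionally on $Y$, and apply the
Cauchy--Schwarz inequality twice. Taking the infimum over couplings, we get
\begin{equation}\label{dual}
Pf-Qf\le\sqrt{PV}\;\T(P,Q).
\end{equation}
Choose $P=\mu_n$ and $Q=(1-s(f-\mu_nf))\mu_n$ with $s>0$ small. Then
$Pf-Qf=s\Var f(X)$ and $2H(Q|\mu_n)=s^2\Var f(X)+o(s^2)$. It remains to use
\eqref{WT} and to let $s\to0$. \hfill\qed

\subsection{Lower bounds}

\begin{thm}\label{lower}
There is a universal constant $c>0$ with the following properties. Let $(a_i)$
be nonnegative and nonincreasing, with $\sum_i a_i<1$.
\begin{enumerate}
\item There is a time-homogeneous model satisfying \eqref{irf}, on a countable
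set with the discrete metric, with the following property. Whenever $n\ge2p$ and
\[
\Gamma_p:=\sum_{L=1}^pL^{3/2}(a_L-a_{L+1})\ge1,
\]
some $f\in\LL(1)$ satisfies $\Var f(X_1,\ldots,X_n)\ge c\,\Gamma_p$. Moreover,
$\Gamma_p\to\infty$ if $\sum_i a_i\sqrt i=\infty$.
\item If $n\ge2p$ and $p^{3/2}a_p\ge4$, there are a Markov model of order $p$ on
four points of $[0,1]$, satisfying \eqref{irf} for the usual distance, and a
convex function $f$ on $\R^n$, $1$-Lipschitz for the Euclidean norm, such that
$\Var f(X_1,\ldots,X_n)\ge c\,p^{3/2}a_p$.
\end{enumerate}
Both statements hold for any deterministic past and for the stationary solution.
\end{thm}

\noindent\emph{Proof.}
Let $\varepsilon_k=(\xi_k,U_k,J_k)$ be i.i.d.\ with independent components.
Here $\xi_k$ is a symmetric sign, $U_k$ is uniform on $[-1,1]$, and $J_k$ is a
nonnegative integer. Put $Z_k=0$ if $J_k=0$, and otherwise
\[
Z_k=\1\Big\{U_k\le J_k^{-1/2}\sum_{i=1}^{J_k}\xi_{k-i}\Big\}.
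\]
Define $X_k=(\xi_k,J_kZ_k)$, which is a function of $X_{<k}$ and
$\varepsilon_k$. For two pasts $x,y$ and the same innovation, the probability
that the outputs differ is at most
\begin{equation}\label{sens}
\sum_{i\ge1}\1_{x_{k-i}\ne y_{k-i}}\sum_{L\ge i}L^{-1/2}\,\PP(J_1=L).
\end{equation}

For point 1, take $\PP(J_1=L)=\sqrt L\,(a_L-a_{L+1})$ for $L\ge1$. These numbers
sum to at most $\sum_i a_i<1$, and \eqref{sens} gives \eqref{irf}. Let
$I=\{p+1,\ldots,n\}$ and
\[
\lambda_k=\sqrt{J_k}\,\1_{J_k\le p},\qquad W=\sum_{k\in I}\lambda_k^2,\qquad
w=\E W=|I|\,\Gamma_p,\qquad \Xi=\sum_{i=1}^n\xi_i .
\]
Since $w\ge p$, we have $\E W^2\le w^2+pw\le2w^2$. Therefore
\begin{equation}\label{trunc}
\E[W\1_{W\le4w}]\ge w-\frac{\E W^2}{4w}\ge\frac w2 .
\end{equation}
Let $G$ be a normalized sum of independent signs. As $\E G^2=1$ and
$\E G^4\le3$, H\"older's inequality gives $\E|G|\ge3^{-1/2}$. So, for an
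independent $U$ uniform on $[-1,1]$,
\[
\E[G\1_{U\le G}]=\tfrac12\,\E\min(G^2,|G|)
\ge\tfrac12\big(\E|G|-\tfrac14\big)\ge\tfrac17 .
\]
Write $J=(J_k)_k$. For $k\in I$, the variable $\lambda_kZ_k$ involves only signs
with indices in $[1,n]$. It follows that
\begin{equation}\label{cov}
\E\Big[\Xi\sum_{k\in I}\lambda_kZ_k\,\Big|\,J\Big]\ge\frac W7 .
\end{equation}

Set $\varphi(s,L)=\sqrt L\,\1_{L\le p}$, so that $\varphi(X_k)=\lambda_kZ_k$,
and
\[
g(x)=\max\Big\{\sum_{k\in I}\min(\varphi(x_k),\alpha_k):\
\alpha\in\R_+^I,\ |\alpha|^2\le4w\Big\}.
\]
Using a maximizer $\alpha$ in \eqref{LV}, we see that $g\in\LL(4w)$. The
variable $g(X)$ is nondecreasing in each $\xi_i$, so $\E[\Xi g(X)\mid J]\ge0$.
On $\{W\le4w\}$ the choice $\alpha_k=\lambda_k$ is allowed, and
$g(X)=\sum_{k\in I}\lambda_kZ_k$. By \eqref{trunc} and \eqref{cov},
$\E[\Xi g(X)]\ge w/14$. Since $\Xi$ is centered with variance $n$, the function
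$f=g/\sqrt{4w}\in\LL(1)$ satisfies
\[
\Var f(X)\ge\frac{(w/14)^2}{4wn}\ge\frac{\Gamma_p}{1568}.
\]
Summation by parts gives $\Gamma_p\ge\sum_{i\le p}\sqrt i\,(a_i-a_{p+1})$, and
the right side increases to $\sum_i a_i\sqrt i$. This proves point 1.

For point 2, let $J_1\in\{0,p\}$ with $\PP(J_1=p)=\sqrt p\,a_p/4$, and encode
the state as $X_k=(1+\xi_k)/8+3Z_k/4$. The four values are at mutual distances
in $[1/4,1]$. So \eqref{sens} gives \eqref{irf} with coefficients
$a_p\1_{i\le p}\le a_i$. Now $w=|I|\,p^{3/2}a_p/4\ge p$, and \eqref{trunc} and
\eqref{cov} still hold. Let
\[
g(x)=\max\Big\{\sum_{k\in I}\alpha_k\big(x_k-\tfrac14\big):\
\alpha\in[0,\sqrt p\,]^I,\ |\alpha|^2\le4w\Big\}.
\]
This function is convex, $\sqrt{4w}$-Lipschitz and nondecreasing in each
coordinate. On $\{W\le4w\}$,
\[
g(X)=\frac12\sum_{k\in I}\lambda_kZ_k+\frac18\sum_{k\in I}\lambda_kZ_k(1+\xi_k),
\]
and the last sum is nondecreasing in each $\xi_i$. Hence
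$\E[\Xi g(X)]\ge w/28$, and we conclude as before. In both constructions, $g(X)$
does not depend on the initial past. \hfill\qed

\medskip

Given $(a_i)$, let $\tau_n^2$ be the smallest variance factor for which
\eqref{CD} holds for all spaces with $d\le1$ and all processes satisfying
\eqref{model} and \eqref{C} with a deterministic past.

\begin{cor}\label{sharp}
Let $a_i=Ai^{-\beta}$ with $A>0$, $\beta>1$ and $\sum_i a_i<1$. Then
$\sup_n\tau_n<\infty$ if and only if $\beta>3/2$. Moreover, as $n\to\infty$,
\[
\tau_n^2\asymp n^{3/2-\beta}\quad\text{if }\beta<\tfrac32,\qquad\qquad
\ln n\lesssim\tau_n^2\lesssim\ln^3n\quad\text{if }\beta=\tfrac32 .
\]
If instead $a_i=(\rho/p)\1_{i\le p}$ with $\rho\in(0,1)$, then
$\tau_n^2\asymp\sqrt p$ for $n\ge2p$, with constants depending only on $\rho$.
\end{cor}

\noindent\emph{Proof.}
The upper bounds follow from Propositions \ref{size} and \ref{tal}. For
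$f\in\LL(1)$, apply \eqref{CD} to $A=\{f\le s\}$ and $A'=\{f\ge s+t\}$, where
either $s$ or $s+t$ is a median $m$ of $f(X)$. This gives
$\PP(|f(X)-m|\ge t)\le4e^{-t^2/(4\tau_n^2)}$, so $\Var f(X)\le16\tau_n^2$.
Independent fair coins show that $\tau_n^2\ge1/64$. With Theorem \ref{lower}, we
obtain $\tau_n^2\gtrsim\Gamma_p$ for all $p\le n/2$. For $a_i=Ai^{-\beta}$ we
have $\Gamma_p\asymp\sum_{L\le p}L^{1/2-\beta}$, and we take
$p=\lfloor n/2\rfloor$. In the last case, $\Gamma_p=\rho\sqrt p$. \hfill\qed

\section{Applications}\label{S6}

\subsection{Application to quadratic forms and spectral estimation}

Suppose that we are in one of the cases of Theorem \ref{main}, and that $\X$ is
a real interval of length one with the usual distance. After rescaling, this
includes the first two examples of Subsection \ref{Sex}. Let $\bar X=X-\E X$.
Adamczak \cite{A15} proved that any centered vector of $\R^n$ which satisfies
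\eqref{convex} for all convex $1$-Lipschitz functions satisfies the
Hanson--Wright inequality. Namely, for a universal constant $c>0$, every
$n\times n$ matrix $B$ and every $t>0$,
\begin{equation}\label{HW}
\PP\big(|\bar X^\top B\bar X-\E\bar X^\top B\bar X|\ge t\big)
\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sigma^4\|B\|_{HS}^2},
\frac{t}{\sigma^2\|B\|_{op}}\Big\}\Big).
\end{equation}
So \eqref{HW} holds for our processes.

As an illustration, let $|k|\le1$ be a window supported in $[-1,1]$, let $q\ge1$
be a bandwidth, and consider the spectral estimator with known mean
\[
\widehat s(\omega)=\frac1{2\pi n}\sum_{i,j=1}^n
k\Big(\frac{i-j}q\Big)\cos\big((i-j)\omega\big)\,\bar X_i\bar X_j .
\]
Both $\|B\|_{HS}^2$ and $\|B\|_{op}$ are at most $q/n$. Hence, for a universal
constant $C$ and each $\omega$, with probability at least $1-2e^{-t}$,
\[
|\widehat s(\omega)-\E\widehat s(\omega)|
\le C\sigma^2\Big(\sqrt{\frac{qt}n}+\frac{qt}n\Big).
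\]
When $\sigma_\infty<\infty$, this is the rate known for independent data. A
direct use of McDiarmid's inequality gives the order $q\sqrt{t/n}$.

\subsection{Conclusions}

On a bounded state space, contraction in mean always gives McDiarmid's
inequality. For power-law coefficients, it guarantees a dimension-free Talagrand
inequality exactly when $\beta>3/2$. For general nonincreasing coefficients, a
logarithmic gap remains between the sufficient condition of Proposition
\ref{size} and the necessary condition $\sum_i a_i\sqrt i<\infty$. We do not
know whether the latter is sufficient.

\appendix
\section{Appendix}

We first fix some notation and prove two lemmas. We then prove the results of
Sections \ref{S3} and \ref{S4}.

Fix $N\ge1$. Let $\Omega$ be the space of sequences $(x_k)_{k\le2^N}$, let $\mu$
be the law of $(X_k)_{k\le2^N}$, and let $\F_t$ be generated by the coordinates
up to time $t$. For $0\le t\le2^N$, let $E_t$ be the Markov kernel on $\Omega$
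which keeps these coordinates and redraws the later ones with
$\p_{t+1},\p_{t+2},\ldots$. It is an everywhere defined version of conditional
expectation given $\F_t$ under $\mu$.

A kernel $K$ acts on functions by $g\mapsto Kg$ and on measures by
$P\mapsto PK$. We write $gP$ for the measure with density $g$, and
$\|\cdot\|_P$ for the norm of $L^2(P)$. We call $K$ \emph{$t$-adapted} if
$KE_u=E_uK$ for all $u\ge t$. Multiplication by a bounded $\F_t$-measurable
function is $t$-adapted, and the property is preserved by sums and products.

For a measurable pseudo-metric $\delta$ on $\Omega$, put
\[
K[\delta](x)=\int\delta(x,y)\,K(x,dy),
\]
and write $d_j(x,y)=d(x_j,y_j)$. For Markov kernels $K_1,K_2$, the triangle
inequality and Jensen's inequality give
\begin{equation}\label{comp}
(K_1K_2)[\delta]\le K_1[\delta]+K_1\big(K_2[\delta]\big),\qquad
\|K_1g\|_P\le\|g\|_{PK_1}.
\end{equation}
The same inequalities on $\X^n$ show that $\T(P,R)\le\T(P,Q)+\T(Q,R)$. Since
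$d\le1$, any coupling $(Y,Z)$ of $P$ and $Q$ also satisfies
\begin{equation}\label{crude}
\max\big\{\T(P,Q)^2,\T(Q,P)^2\big\}\le\sum_{j=1}^n\E\,d(Y_j,Z_j).
\end{equation}

\begin{lem}\label{renew}
\begin{enumerate}
\item Let $(u_i)$ be bounded and nonnegative, with
$u_j\le\sum_{i<j}a_{j-i}u_i$ for $j>t$. Then $u_j\le\sum_{i\le t}b_{j-i}u_i$ for
$j>t$.
\item Start two trajectories from given values up to time $k$, equal before time
$k$, and let them evolve by $\widehat\p_{k+1},\widehat\p_{k+2},\ldots$. Let
$D_j$ be their distance at time $j$, and $\Delta=\sum_{j=k}^{2^N}D_j$. Then
$\E\Delta^2\le\kappa^3$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.}
Point 1 follows by induction on $j$, because
$a_{j-i}+\sum_{t<l<j}a_{j-l}b_{l-i}\le b_{j-i}$ for $i\le t<j$.

For point 2, let $\mathcal G_j$ be the history of the pair up to time $j$, and
$\mathcal M=\sum_{j>k}(D_j-\E[D_j\mid\mathcal G_{j-1}])$. By \eqref{C}, the sum
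of these conditional means is at most $\rho\Delta$. So
$\Delta\le1+\rho\Delta+\mathcal M$, that is
$0\le\Delta\le\kappa(1+\mathcal M)$. Thus $\E\Delta\le\kappa$. Since $D_j\le1$,
we get $\E\mathcal M^2\le\sum_{j>k}\E D_j\le\rho\kappa=\kappa-1$. Hence
$\E\Delta^2\le\kappa^2(1+\E\mathcal M^2)\le\kappa^3$. \hfill\qed

\medskip

The next lemma is the main step. We use the convention $0/0=0$.

\begin{lem}\label{short}
Let $P=M\mu$ and $Q=M'\mu$ be probability measures, where $M,M'\ge0$ are bounded
and $\F_t$-measurable. Set $v=(M-M')_+/M$. Let $K$ be a $t$-adapted Markov
kernel with $PK=Q$, and let $\eta\in(0,1]$. Then there are a $t$-adapted Markov
kernel $K'$ with $PK'=Q$, a bounded nonnegative $t$-adapted kernel $\Lambda$,
and an $\F_t$-measurable function $r\ge0$ such that, for every bounded $g$,
\begin{equation}\label{s1}
\|\Lambda g\|_P\le e^\eta\|g\|_P,\qquad \|r\|_P\le\frac3\eta\|v\|_P,
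\end{equation}
and, for every measurable pseudo-metric $\delta\le1$,
\begin{equation}\label{s2}
K'[\delta]\le\Lambda\big(K[\delta]\big),\qquad
\|K'[\delta]\|_P^2\le3\int r\,K[\delta]\,dP .
\end{equation}
\end{lem}

\noindent\emph{Proof.}
The idea is to release the excess mass $vP$ and to move it by $K$ until the
deficit absorbs it. We cut each path at random times, which become rarer as the
path gets older, and replace each piece by a single jump.

\emph{Step 1: the paths.} Let $c=\min(M,M')/M'$ and $A(x,dy)=K(x,dy)c(y)$. Then
\[
PA=cQ=(1-v)P,\qquad (1-c)Q=(M'-M)_+\mu .
\]
A particle released at $x$ carries a clock, which starts at
$\lfloor1/v(x)\rfloor$ and increases by one at each step. Accordingly, for
$i\ge1$ put
\[
v_i=v\,\1\{i\le1/v<i+1\},\qquad O_i=v_iP+O_{i-1}A,\qquad O_0=0 .
\]
We have $\sum_iv_i=v$ and $vP+PA=P$. By induction, all partial sums of
$O=\sum_iO_i$ are at most $P$. Hence
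\begin{equation}\label{occ}
O\le P,\qquad O=vP+OA,\qquad OA\le(1-v)P .
\end{equation}
Since $A$ is $t$-adapted, induction also shows that $O_i$ and $O_iA$ are
invariant under $E_t$. So $O_{i-1}A=w_iP$, where $w_i$ is the density of the
restrictions of these measures to $\F_t$. By \eqref{occ}, we can choose the
$\F_t$-measurable functions $w_i\ge0$ so that $\sum_iw_i\le1-v$ everywhere. Note
that $O_i=(v_i+w_i)P$.

\emph{Step 2: the cuts.} For $1\le i\le j$, put
\[
\ell_i=1+\eta i,\qquad \pi_i=\frac{1+\eta}{\ell_i}\in(0,1],\qquad
\theta_{i,j}=\prod_{i<l\le j}(1-\pi_l).
\]
These numbers satisfy
\begin{equation}\label{ell}
(1-\pi_{j+1})\,\ell_{j+1}=\ell_j-1 .
\end{equation}
Thus $\theta_{i,j}=\theta_{i,j}\ell_j-\theta_{i,j+1}\ell_{j+1}$, and
$\sum_{j\ge i}\theta_{i,j}\le\ell_i$.

Fix $i$, and run the Markov chain $Y_0=x,Y_1,\ldots$ with kernel $K$. After step
$l\ge1$, continue with probability $c(Y_l)(1-\pi_{i+l})$, and otherwise stop.
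Let $\zeta\ge1$ be the stopping time. The occupation kernel is
\[
\Lambda_ig(x):=\E\sum_{0\le l<\zeta}g(Y_l)
=\sum_{j\ge i}\theta_{i,j}A^{j-i}g(x).
\]
In particular $\E\zeta=\Lambda_i1(x)\le\ell_i$. Let $K_i(x,\cdot)$ be the law of
$Y_\zeta$. The event $\{l<\zeta\}$ is decided before $Y_{l+1}$ is drawn. So
telescoping and the triangle inequality give
\begin{equation}\label{dynkin}
K_i=\mathrm{Id}+\Lambda_i(K-\mathrm{Id}),\qquad
K_i[\delta]\le\Lambda_i\big(K[\delta]\big).
\end{equation}
Let $z_i=v_i+\pi_iw_i$, so that $\sum_iz_i\le1$, and define
\[
\Lambda=\sum_iz_i\Lambda_i,\qquad
K'=\Big(1-\sum_iz_i\Big)\mathrm{Id}+\sum_iz_iK_i
=\mathrm{Id}+\Lambda(K-\mathrm{Id}).
\]
Since $\sum_i iv_i\le1$,
\begin{equation}\label{row}
\Lambda1\le\sum_iz_i\ell_i\le v+\eta+(1+\eta)(1-v)\le1+2\eta .
\end{equation}
Both kernels are $t$-adapted, and $K'$ is Markov. The first part of \eqref{s2}
follows from \eqref{dynkin}.

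\emph{Step 3: the marginals.} We have
\[
\sum_{i\le j}\theta_{i,j}(z_iP)A^{j-i}=O_j .
\]
Indeed, by induction the left side equals
$z_jP+(1-\pi_j)O_{j-1}A=(v_j+w_j)P$. Summing over $j$ gives $P\Lambda=O\le P$.
With \eqref{row} and $(\Lambda g)^2\le\Lambda1\cdot\Lambda(g^2)$, this yields
$\|\Lambda g\|_P^2\le(1+2\eta)\|g\|_P^2$. The first part of \eqref{s1} follows.

Next, by \eqref{occ},
\[
PK'=P+OK-O=P-vP+(1-c)(OK).
\]
The last measure is at most $(1-c)Q$. As $PK'$ is a probability measure, its
mass is $\int v\,dP$, which is also the mass of $(1-c)Q$. The two measures are
therefore equal, and $PK'=cQ+(1-c)Q=Q$.

\emph{Step 4: bounded pseudo-metrics.} We use the Cauchy--Schwarz inequality,
then \eqref{row}, $K_i[\delta]\le1$ and \eqref{dynkin}. This gives
\[
K'[\delta]^2\le\Big(\sum_iz_i\ell_i\Big)\sum_i\frac{z_i}{\ell_i}K_i[\delta]^2
\le3\sum_i\frac{z_i}{\ell_i}\Lambda_i\big(K[\delta]\big).
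\]
Hence $\|K'[\delta]\|_P^2\le3\sum_j\int K[\delta]\,dR_j$, where $R_0=0$ and
\[
R_j=\sum_{i\le j}\frac{\theta_{i,j}}{\ell_i}(z_iP)A^{j-i}
=\frac{z_j}{\ell_j}P+(1-\pi_j)R_{j-1}A .
\]
We claim that $R_j\le\pi_jO_j$. This is clear for $j=1$. For $j\ge2$,
\eqref{ell} gives $(1-\pi_j)\pi_{j-1}=\pi_j(1-1/\ell_{j-1})$. So, by induction,
\[
R_j\le\Big[\frac{v_j}{\ell_j}
+\pi_jw_j\Big(\frac1{\ell_j}+1-\frac1{\ell_{j-1}}\Big)\Big]P\le\pi_jO_j .
\]
The second part of \eqref{s2} thus holds with $r=\sum_j\pi_j(v_j+w_j)$.

It remains to bound $r$. Since $\sum_j(v_j+w_j)\le1$, we have
$r^2\le\sum_j\pi_j^2(v_j+w_j)$. The mass of $O_j$ is at most
$\sum_{i\le j}\int v_i\,dP$, and $\pi_j\le2/(\eta(j+1))$. Also $1/i\le2v$
wherever $v_i>0$. Therefore
\[
\|r\|_P^2\le\sum_i\int v_i\,dP\sum_{j\ge i}\pi_j^2
\le\frac4{\eta^2}\sum_i\int\frac{v_i}i\,dP\le\frac8{\eta^2}\|v\|_P^2 .
\]
This completes the proof. \hfill\qed

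\vspace{0.3cm}

\noindent\emph{Proof of Theorem \ref{main}.}
We may assume that $\nu=g\mu_n$ with $g$ bounded. Indeed, if
$H(\nu|\mu_n)<\infty$, the normalized truncations of $g$ give measures which
converge to $\nu$ in total variation, and whose entropies converge to that of
$\nu$. The general case then follows from \eqref{crude} and the triangle
inequality.

Let $N$ be the smallest integer with $2^N>n$, and regard $g$ as a function on
$\Omega$. Put $M_t=E_tg$ and $H_t=\int M_t\ln M_t\,d\mu$. A block of level $m$
is a dyadic interval of integers $B=(s,t]\subset(0,2^N]$ of length $2^m$. Set
$h_B^2=2(H_t-H_s)$ and $h_k=h_{\{k\}}$. The numbers $h_B^2$ are additive. Since
$H_0\ge0$, their sum $h^2$ over the blocks of any one level satisfies
$h^2\le2H(\nu|\mu_n)$.

We treat the two directions in \eqref{WT} together. Either set
$(P_B,Q_B)=(M_t\mu,M_s\mu)$ for all blocks, or set $(P_B,Q_B)=(M_s\mu,M_t\mu)$
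for all blocks. Let $v_B$ be the function $v$ of Lemma \ref{short} for this
pair. Taylor's formula gives $x\ln(x/y)-x+y\ge(x-y)^2/(2\max(x,y))$. So, in both
directions, we have Marton's estimate
\begin{equation}\label{marton}
\|v_B\|_{P_B}^2\le\int\frac{(M_t-M_s)^2}{\max(M_t,M_s)}\,d\mu
\le2\int M_t\ln\frac{M_t}{M_s}\,d\mu=h_B^2 .
\end{equation}

Fix positive numbers $\eta_0,\ldots,\eta_{N-1}$ with sum one. We say that a
Markov kernel $K$, together with bounded functions $q_j\ge0$, $j\le2^N$, is
\emph{admissible} for $B=(s,t]$ if
\begin{enumerate}
\item[(a)] $K$ is $t$-adapted and $P_BK=Q_B$;
\item[(b)] $K[d_j]\le q_j$ for all $j$, and $q_j=0$ for $j\le s$;
\item[(c)] $E_{j-1}q_j\le\sum_{i<j}a_{j-i}q_i$ for $j>t$.
\end{enumerate}
By induction on the level, we construct an admissible pair
$(\widetilde K_B,\widetilde q^B)$ for every block. For levels $m<N$ we also
construct a second admissible pair $(K_B,q^B)$.

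\emph{Step 1: single sites.} Let $B=\{k\}$, and write $P_B=M\mu$ and
$Q_B=M'\mu$. Since $E_{k-1}M=E_{k-1}M'$, we can set
$Z=E_{k-1}(M-M')_+=E_{k-1}(M'-M)_+$. Given $x$, draw $Y$ as follows. With
probability $1-v_B(x)$, put $Y=x$. Otherwise, put $Y_{<k}=x_{<k}$ and draw $Y_k$
from
\[
Z(x_{<k})^{-1}\,(M'-M)_+(x_{<k},y)\,\p_k(x_{<k},dy),
\]
or from $\p_k(x_{<k},\cdot)$ if $Z(x_{<k})=0$. Then, successively for $j>k$,
draw $Y_j$ from the conditional law of the second coordinate under
$\widehat\p_j(x_{<j},Y_{<j},\cdot)$, given that the first is $x_j$. Jointly
measurable versions of these laws exist because $\X$ is standard Borel. Let
$\widetilde K_B(x,\cdot)$ be the law of $Y$, and
$\widetilde q_j^B=\widetilde K_B[d_j]$.

Let $u\ge k$. The law of $(Y_j)_{j\le u}$ depends only on $(x_j)_{j\le u}$.
Suppose that the later coordinates of $x$ are redrawn by $E_u$. Then, in the
second alternative, the pair $(x_j,Y_j)$ evolves by $\widehat\p_j$ for $j>u$. In
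both alternatives, $Y$ evolves by $\p_j$ for $j>u$. This proves
$E_u\widetilde K_B=\widetilde K_BE_u$. With $u=k$, it also shows that the mass
$(M-M')_+\mu$ is sent to $(M'-M)_+\mu$, so (a) holds. Property (b) is clear, and
(c) follows from \eqref{C}. By \eqref{marton}, Jensen's inequality and point 2
of Lemma \ref{renew},
\begin{equation}\label{leaf}
\|\widetilde K_B[d_j]\|_{P_B}\le h_k,\qquad
\Big\|\sum_j\widetilde q_j^B\Big\|_{P_B}\le\kappa^{3/2}h_k .
\end{equation}

\emph{Step 2: the recursion.} Let $B$ have level $m<N$. Apply Lemma \ref{short}
to $\widetilde K_B$ with $\eta=\eta_m$, and call the resulting objects $K_B$,
$\Lambda_B$ and $r_B$. Put $q_j^B=\Lambda_B\widetilde q_j^B$.

If $B$ has level $m\ge1$, name its halves $B'$ and $B''$ so that $P_{B'}=P_B$,
$Q_{B'}=P_{B''}$ and $Q_{B''}=Q_B$. Put
\[
\widetilde K_B=K_{B'}K_{B''},\qquad
\widetilde q_j^B=q_j^{B'}+K_{B'}q_j^{B''}.
\]
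Both operations preserve (a). They preserve (b) by \eqref{s2} and \eqref{comp}.
They preserve (c) because $\Lambda_B$ and $K_{B'}$ are nonnegative and commute
with $E_{j-1}$ for $j>t$.

We iterate \eqref{comp} and \eqref{s1} down to single sites, and use
\eqref{leaf} and $\sum_m\eta_m=1$. For a block of level $m$, this gives
\begin{equation}\label{total}
\Big\|\sum_j\widetilde q_j^B\Big\|_{P_B}\le e\,\kappa^{3/2}\sum_{k\in B}h_k
\le e\,\kappa^{3/2}\,2^{m/2}h_B .
\end{equation}

\emph{Step 3: the effect of a block on distant coordinates.} For $B=(s,t]$ of
level $m<N$, put $C_j(B)=\|K_B[d_j]\|_{P_B}$. We say that $B$ is \emph{far} from
$j$ if $j>t+2^m$. Apply $E_t$ to (c), and use point 1 of Lemma \ref{renew} with
$u_j=E_t\widetilde q_j^B(x)$. We obtain
\[
\sum_{j>t+2^m}E_t\widetilde q_j^B\le\bar b(2^m)\,E_t\sum_i\widetilde q_i^B .
\]
The function $r_B$ and the density of $P_B$ are $\F_t$-measurable. So
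\eqref{s2} and (b), followed by \eqref{s1}, \eqref{marton} and \eqref{total},
yield
\begin{align}
\sum_{j>t+2^m}C_j(B)^2
&\le3\int r_B\sum_{j>t+2^m}E_t\widetilde q_j^B\,dP_B\notag\\
&\le3\,\bar b(2^m)\,\|r_B\|_{P_B}\Big\|\sum_i\widetilde q_i^B\Big\|_{P_B}
\le9e\,\kappa^{3/2}\,\frac{\gamma_m}{\eta_m}\,h_B^2 .\label{far}
\end{align}

\emph{Step 4: summation over the scales.} Let $K$ and $P$ be $\widetilde K_B$
and $P_B$ for $B=(0,2^N]$. Fix $j\in(0,2^N]$. By \eqref{comp}, \eqref{s1} and
\eqref{s2},
\[
\|\widetilde K_B[d_j]\|_{P_B}\le C_j(B')+C_j(B''),\qquad
C_j(B)\le e^{\eta_m}\|\widetilde K_B[d_j]\|_{P_B}.
\]
Starting from $(0,2^N]$, apply these inequalities until each block reached is
far from $j$ or is a single site. A site $k>j$ contributes nothing, by (b). The
only other sites which are not far from $j$ are $j-1$ and $j$. With $h_0=0$, we
get from \eqref{leaf}
\[
\|K[d_j]\|_P\le e\Big(h_{j-1}+h_j
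+\sum_{m<N}\ \sum_{B\in\mathcal W_m(j)}C_j(B)\Big),
\]
where $\mathcal W_m(j)$ is the set of blocks of level $m$ which are far from $j$
and whose parent is not. The right end $t$ of such a block is a multiple of
$2^m$ with $j-3\cdot2^m\le t<j-2^m$. So $\mathcal W_m(j)$ has at most two
elements, and \eqref{far} gives
\[
\sum_j\Big(\sum_{B\in\mathcal W_m(j)}C_j(B)\Big)^2
\le18e\,\kappa^{3/2}\,\frac{\gamma_m}{\eta_m}\,h^2 .
\]
By Minkowski's inequality,
\[
\Big(\sum_j\|K[d_j]\|_P^2\Big)^{1/2}
\le e\Big(2+\sqrt{18e}\;\kappa^{3/4}\sum_{m<N}\sqrt{\gamma_m/\eta_m}\Big)h .
\]
If all the $a_i$ vanish, so does the last sum. Otherwise all the $\gamma_m$ are
positive, and we take $\eta_m$ proportional to $\gamma_m^{1/3}$. The sum then
equals $(\sum_{m<N}\gamma_m^{1/3})^{3/2}$. Since $2e<6$ and $e\sqrt{18e}<20$,
\begin{equation}\label{final}
\Big(\sum_j\|K[d_j]\|_P^2\Big)^{1/2}\le\sigma_n\sqrt{2H(\nu|\mu_n)} .
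\end{equation}

\emph{Step 5: conclusion.} The kernel $K$ sends $g\mu$ to $M_0\mu$, or $M_0\mu$
to $g\mu$, according to the chosen direction. By Jensen's inequality, projecting
this coupling on a subset of the coordinates does not increase its cost. If the
past is deterministic, then $M_0\mu=\mu$, and \eqref{final} proves point 1.

For point 2, relabel time so that the observed coordinates are
$T+1,\ldots,T+n$. Steps 1 to 4, with $T+n$ in place of $n$, give \eqref{final}
with a constant at most $\sigma_\infty$. The measures $M_0\mu$ and $\mu$ have
the same transitions after time $0$. Couple their pasts independently, and then
use the kernels $\widehat\p_j$. By point 1 of Lemma \ref{renew}, the mean
distance at any time $j>T$ is at most $\bar b(T)$. Hence \eqref{crude} and the
triangle inequality bound the left side of \eqref{WT} by
\[
\sigma_\infty\sqrt{2H(\nu|\mu_n)}+\sqrt{n\,\bar b(T)} .
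\]
We let $T\to\infty$. \hfill\qed

\vspace{0.3cm}

\noindent\emph{Proof of Proposition \ref{size}.}
For point 1, let $\psi(l)=\sqrt l\,\ln^{2+\epsilon}(1+l)$. This function is
increasing, and $\psi(rl)\le r^{3+\epsilon}\psi(l)$ for $r\ge1$. So
$\psi(i_1+\cdots+i_r)\le r^{3+\epsilon}\sum_k\psi(i_k)$, and
\[
\sum_lb_l\psi(l)\le\sum_{r\ge1}r^{4+\epsilon}\rho^{r-1}\sum_ia_i\psi(i)<\infty .
\]
Exchanging the order of summation, we get
$\sum_m(m+1)^{2+\epsilon}\gamma_m<\infty$. By H\"older's inequality,
\[
\sum_m\gamma_m^{1/3}\le\Big(\sum_m(m+1)^{2+\epsilon}\gamma_m\Big)^{1/3}
\Big(\sum_m(m+1)^{-1-\epsilon/2}\Big)^{2/3}<\infty .
\]

For point 2, note that if a sum of $r$ lags exceeds $L$, then one of them
exceeds $L/r$. Hence
$\bar b(L)\le\sum_rr\rho^{r-1}\sum_{i>L/r}a_i=O(L^{1-\beta})$. So
$\gamma_m=O(2^{m(3/2-\beta)})$, and the three estimates follow from
\eqref{sigma}.

For point 3, we have $\sum_llb_l=\kappa^2\sum_iia_i\le\kappa^2p$. Thus
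$\gamma_m\le\kappa^2\min(2^{m/2},p\,2^{-m/2})$, and
$\sum_m\gamma_m^{1/3}\le C\kappa^{2/3}p^{1/6}$ for a universal $C$.

Point 4 follows from $\gamma_m=o(2^{m/2})$. \hfill\qed

\vspace{0.3cm}

\noindent\emph{Proof of Proposition \ref{tal}.}
We follow Marton's argument. Assume that both sets have positive measure. Let
$P=\mu_n(\cdot\mid A')$ and $Q=\mu_n(\cdot\mid A)$. Their relative entropies are
$H'=-\ln\mu_n(A')$ and $H=-\ln\mu_n(A)$. For any coupling $(Y,Z)$ of $P$ and
$Q$, almost surely,
\[
t^2\le d_T(Y,A)^2\le\sum_j\big(\E[d(Y_j,Z_j)\mid Y]\big)^2 .
\]
Therefore
\[
t\le\T(P,\mu_n)+\T(\mu_n,Q)\le\sigma\big(\sqrt{2H'}+\sqrt{2H}\big)
\le2\sigma\sqrt{H+H'},
\]
which is \eqref{CD}. \hfill\qed

\vspace{0.3cm}

\noindent\emph{Proof of Proposition \ref{gauss}.}
Let $\nu$ be $\mu_n$ conditioned on the deviation event, whose probability we
may assume to be $e^{-H}>0$. Then $H(\nu|\mu_n)=H$. For the lower tail,
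\eqref{dual} and \eqref{WT} give
$t\le\mu_nf-\nu f\le\sigma\sqrt{2H\mu_nV}$. For the upper tail, put
$s=\nu f-\mu_nf\ge t$. The same two inequalities give
\[
s^2\le2\sigma^2H\,\nu V\le2\sigma^2H\,(c_0+c_1\mu_nf+c_1s).
\]
The claim follows because $s^2/(c_0+c_1\mu_nf+c_1s)$ is increasing in $s>0$.
\hfill\qed

\vspace{0.3cm}

\noindent\emph{Proof of Proposition \ref{bern}.}
We begin with point 2. Let $V(x)=\max_{\varphi\in\Phi}\sum_j\varphi^2(x_j)$. For
$\varphi\ge0$ we have $\varphi(x_j)-\varphi(y_j)\le\varphi(x_j)\1_{x_j\ne y_j}$.
Hence $f\in\LL(V)$. Since $\varphi^4\le\varphi^2$, also $V\in\LL(V)$. For a
probability measure $\nu$, put $s=\sigma\sqrt{2H(\nu|\mu_n)}$. By \eqref{dual}
and \eqref{WT}, $\nu V\le u+s\sqrt{\nu V}$, so $\sqrt{\nu V}\le\sqrt u+s$.
Consequently,
\begin{equation}\label{last}
\nu f-\mu_nf\le s\sqrt u+s^2 .
\end{equation}
If the event in point 2 had probability larger than $e^{-t}$, conditioning on it
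would give a measure $\nu$ with $s<\sigma\sqrt{2t}$ which contradicts
\eqref{last}.

For point 1, write $f=f_1-f_2$, where $f_1$ and $f_2$ are the sums of the
positive and negative parts of the $\varphi(x_j)$. Inequality \eqref{last} holds
for $f_1$. By \eqref{dual} and \eqref{WT}, $\mu_nf_2-\nu f_2\le s\sqrt u$. Thus
$\nu f-\mu_nf\le2s\sqrt u+s^2$, and we conclude as above. The bound for $-S_n$
follows on replacing $\varphi$ by $-\varphi$. \hfill\qed

\end{document}
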